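# Welfare Laws of Heterogeneous Altruism in Matrix Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-strategy population games with strictly concave welfare, altruistic agents cannot make the equilibrium worse than the all-selfish one. We determine what survives of this guarantee when there are many strategies and each agent has its own degree of altruism. We regard equilibrium welfare as a function of the whole distribution of altruism, and characterize the continuous functions that matrix games can reproduce, uniformly and at every equilibrium, to any accuracy. For general games, the only restriction is that full altruism is optimal. Concavity adds exactly one more: a *homogeneous* population does no worse as it becomes more altruistic. For potential games, concave or not, the only restriction is that reducing everyone's selfishness by a common factor does no harm. The number of strategies and the size of the payoffs in our constructions depend on the target function and the accuracy. As a consequence, we list for each of the three classes exactly which changes in a population's altruism can make every equilibrium worse.

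## I. INTRODUCTION

Large populations of self-interested agents often settle at inefficient equilibria [1]. It is natural to hope that welfare improves when agents give more weight to their effect on others. This hope can fail, because selfish agents react to the choices of altruists. The resulting loss is called *altruistic perversity*.

Most of what is known about this effect concerns congestion games. Chen and Kempe [2] and Chen et al. [3] bound the price of anarchy of partially altruistic populations. Brown and Marden [4] and Sekar et al. [5] identify networks on which heterogeneous marginal-cost behavior is harmless, and give examples on which it is not. Brown [6] finds the worst-case perversity on series-parallel networks with type-dependent path sets. Outside congestion games, Hill, Brown, and Paarporn [7] show that a two-strategy population game with strictly concave welfare is never perverse. They propose, as future work, games with $n$ strategies and $m$ types, each with its own weight on social welfare.

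Each of these works proves or refutes a particular guarantee. Our aim is to find *all* the guarantees available in the setting proposed in [7]. We take the viewpoint of the Sonnenschein–Mantel–Debreu theorem [8]–[10], which lists a few properties of aggregate excess demand and shows by construction that there are no others. Here the object is the map from the distribution of altruism to equilibrium welfare.

Our main result (Theorem III.1) characterizes the continuous maps that can be uniformly approximated in this way by general matrix games, by concave games, and by potential games. The three answers differ, and each consists of one or two elementary inequalities. Thus the theorem is a limit on possible extensions of [7]. For example, in concave games with unrestricted numbers of strategies, no change that ends at a heterogeneous population is guaranteed to be harmless, however much it raises everyone's altruism. A case study exhibits the mechanism with three strategies.

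## II. Model

### A. Matrix Population Games with Heterogeneous Altruism

A *game* is a real $n\times n$ matrix $A$. Let $\Delta$ be the simplex in $\mathbb R^n$. At *utilization level* $u\in\Delta$, the payoff vector is $Au$ and the *social welfare* is $W(u)=u^\top Au$.

An agent with altruism $\alpha\in[0,1]$ evaluates strategies by $(1-\alpha)Au+\alpha\nabla W(u)$, as in [2], [3]. This vector is a positive multiple of
$$f_t(u)=\nabla W(u)+t\,Ku,\qquad K=A-A^\top,\quad t=\frac{1-\alpha}{1+\alpha}.\tag{1}$$
We call $t\in[0,1]$ the agent's *selfishness*. The selfish and altruistic types of [7] are $t=1$ and $t=0$.

Adding the same quantity to all entries of $f_t(u)$ does not affect choices. We may therefore specify a game by any polynomial $W$ of degree at most two on $\Delta$ and any skew-symmetric $K$: write $W(u)=u^\top Su$ on $\Delta$ with $S$ symmetric, and take $A=S+K/2$.

Agents are indexed by $q\in[0,1]$ in order of selfishness. A *population* is a nondecreasing function $\theta:[0,1]\to[0,1]$, up to equality almost everywhere. Populations with $m$ types are step functions. A population is *homogeneous* if it is constant, and we identify it with its value.

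We write $\mathcal T$ for the set of populations, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. By Helly's selection theorem, $\mathcal T$ is compact.

A *state* is a measurable map $x:[0,1]\to\Delta$, with utilization level $u=\int x$.

**Definition 1.** A state $x$ is a *Nash equilibrium* for $\theta$ if every state $x'$ satisfies
$$\int_0^1 f_{\theta(q)}(u)\cdot\big(x'(q)-x(q)\big)\,dq\le 0.\tag{2}$$

Equivalently, almost every agent uses only best responses. An equilibrium exists for every game and population [11].

A game is *(strictly) concave* if $W$ is (strictly) concave on $\Delta$. It is a *potential game* if $K_{ij}=d_i-d_j$ for some vector $d$; see [12]. Every two-strategy game is a potential game. In a potential game, (2) is the first-order condition for maximizing
$$P_\theta(x)=W(u)+\int_0^1\theta(q)\,d\cdot x(q)\,dq.\tag{3}$$
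A maximizer exists because the set of states is weakly compact and $P_\theta$ is weakly continuous. If the game is also strictly concave, the equilibria are exactly the maximizers, and they share one utilization level.

### B. Performance Metric: The Welfare Profile

The perversity index of [7] compares one population with the all-selfish one. We compare all populations at once.

**Definition 2.** A class of games *realizes* a continuous function $w:\mathcal T\to\mathbb R$ if, for every $\varepsilon>0$, it contains a game such that
$$|W(u)-w(\theta)|\le\varepsilon$$
for every $\theta\in\mathcal T$ and every Nash equilibrium for $\theta$.

One game must serve all populations, and no equilibrium selection is allowed. The number of strategies and the payoffs may depend on $w$ and $\varepsilon$.

Adding a constant to $A$ makes all payoffs positive and shifts $W$ by that constant. This preserves equilibria and welfare differences. It also preserves whether the perversity index is below one, though not its value.

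## III. Classifying the Welfare Profiles of Matrix Population Games

Consider three properties of a function $w$ on $\mathcal T$.

- **(O)** Full altruism is optimal: $w(\theta)\le w(0)$ for all $\theta$.
- **(H)** Homogeneous altruism helps: $w(s)\ge w(t)$ for all constants $0\le s\le t\le1$.
- **(P)** Proportional reductions of selfishness help: $w(s\theta)\ge w(\theta)$ for all $\theta$ and all $s\in[0,1]$.

Property (P) implies the other two.

**Theorem III.1.** *Let $w:\mathcal T\to\mathbb R$ be continuous.*

*(a) The class of all games realizes $w$ if and only if $w$ satisfies (O).*

*(b) The class of concave games realizes $w$ if and only if $w$ satisfies (O) and (H).*

*(c) The class of potential games realizes $w$ if and only if $w$ satisfies (P).*

*In (b) and (c), the realizing games can be taken strictly concave.*

The proof is presented in Section V. Parts (a) and (b) identify the contribution of concavity: it constrains welfare along the one-parameter family of homogeneous populations, and adds no other restriction. By part (c), within potential games it adds no restriction at all.

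To illustrate, let $\chi(q)=\operatorname{sign}(q-\tfrac12)$ and define the *dispersion*
$$\sigma(\theta)=\langle\theta,\chi\rangle=\int_0^1|\theta(q)-\theta(\tfrac12)|\,dq .\tag{4}$$
It vanishes exactly on homogeneous populations, and $w=-\sigma$ satisfies (P). Hence, for each $\delta>0$, a single strictly concave potential game makes *every* population with $\sigma(\theta)\ge\delta$ worse than the all-selfish one.

More generally, call a change from $\theta$ to $\theta'$ *harmful* in a game if every equilibrium for $\theta'$ has lower welfare than every equilibrium for $\theta$.

**Corollary III.2.** *Let $\theta'\ne\theta$. The change from $\theta$ to $\theta'$ is harmful*

*(a) in some game if and only if $\theta'\neq0$;*

*(b) in some concave game if and only if $\theta'\ne0$ and the pair does not consist of two constants with $\theta'<\theta$;*

*(c) in some potential game if and only if $\theta'\ne s\theta$ for all $s\in[0,1)$.*

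*In (b) and (c), the game can be taken strictly concave.*

For instance, halving the selfishness of every member of a heterogeneous population is never harmful in a potential game, but it is harmful in some strictly concave game.

## IV. Case Study: Two and Three Strategies

The games behind Theorem III.1 are large, but the qualitative change already occurs between two and three strategies. For $M\ge1$, consider the game with strategies $+,-,0$ and matrix
$$A_M=\begin{bmatrix}-(M+1)&M&\tfrac12\\ M-2&-(M+1)&-\tfrac12\\ -\tfrac12&\tfrac12&0\end{bmatrix}.$$
It is a strictly concave potential game, with $d=(1,-1,0)$ and
$$W(u)=-M(u_+-u_-)^2-(u_++u_-)^2.$$

**Proposition IV.1.**

*(i) In a strictly concave two-strategy game, if $\theta'\le\theta$ pointwise, then equilibrium welfare for $\theta'$ is at least that for $\theta$.*

*(ii) In $A_M$, let half the agents have selfishness $t_1$ and half have selfishness $t_2\ge t_1$. Then equilibrium welfare equals*
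$$-\frac{t_2^2}{4(M+1)}-\frac{\max\{M(t_2-t_1)-(t_1+t_2),\,0\}^2}{16M(M+1)}.\tag{5}$$

The proof is in the Appendix. Part (i) extends the theorem of [7] to arbitrary populations. In part (ii), welfare tends to $-(t_2-t_1)^2/16$ as $M\to\infty$, while all-selfish welfare tends to zero. Any gap between the two types is therefore perverse for large $M$, even if both are almost fully altruistic.

The less selfish agents play $-$ to repair the imbalance created by those who play $+$. The repair makes $+$ attractive again, and both groups end up using wasteful strategies. The next section uses this kind of sorting to measure the whole population.

## V. Proof of Theorem III.1

We first establish the necessary conditions. We then show that a game can imitate an auxiliary problem in which a single decision maker observes linear statistics of $\theta$. Sufficiency follows by designing three such problems. The proofs of the lemmas and cases appear in the Appendix.

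**Lemma V.1.**

*(i) In any game, every maximizer of $W$ is the utilization level of an equilibrium for $\theta=0$.*

*(ii) In a concave game, if $u$ and $v$ are equilibrium utilization levels for constants $s<t$, respectively, then $W(u)\ge W(v)$.*

*(iii) In a potential game, if $s\in[0,1)$, every maximizer of $P_{s\theta}$ has at least the welfare of every maximizer of $P_\theta$.*

Parts (ii) and (iii) use a standard exchange argument. It appears, together with a potential like (3), in the analysis of affine congestion games in [5]. The substance of Theorem III.1 is the converse.

**Definition 3.** A *blueprint* consists of

- a polytope $Z$ and a polynomial $V$ on $Z$ of degree at most two;
- an affine map $\varphi:Z\to L^\infty[0,1]$;
- a map $\Phi:Z\times Z\to L^\infty[0,1]$, affine in each argument, with $\int_0^1\Phi(z,z)\,dq=0$ for all $z\in Z$.

A point $z\in Z$ is a *solution* at $\theta$ if it maximizes the *score*
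$$z'\longmapsto\nabla V(z)\cdot z'+\big\langle\theta,\ \varphi(z')+\Phi(z',z)\big\rangle$$
over $Z$. The blueprint has *error at most $\varepsilon$* for $w$ if $|V(z)-w(\theta)|\le\varepsilon$ whenever $\theta\in\mathcal T$ and $z$ is a solution at $\theta$.

**Lemma V.2.** *Let $w$ be continuous and $\varepsilon>0$. Given a blueprint with error at most $\varepsilon$ for $w$, there is a game with $|W(u)-w(\theta)|\le2\varepsilon$ at every equilibrium for every $\theta$. This game is strictly concave if $V$ is affine, and it is a potential game if $\Phi=0$.*

The game arranges copies of the vertices of $Z$ on the rungs of a ladder. Private incentives sort agents onto rungs by selfishness. A concave term in the welfare forces all rungs to select nearly the same point of $Z$, so that this point responds to the entire population.

*Proof of Theorem III.1:* Apply Lemma V.1 to the games in Definition 2 and let $\varepsilon\to0$. Its three parts give the necessity of (O), (H), and (P) in the respective classes. For sufficiency, fix $\varepsilon>0$ and consider the following cases.

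**Case 1.** *If $w$ satisfies (P), there is a blueprint with $V$ affine, $\Phi=0$, and error at most $2\varepsilon$.*

A large homogeneous term in the score identifies the direction of $\theta$ without entering the welfare. Property (P) then allows welfare to follow $w$ along that direction. The use of a dominant homogeneous term is in the spirit of Mantel [13].

**Case 2.** *If $w$ satisfies (O) and (H), there is a blueprint with $V$ affine and error at most $3\varepsilon$.*

One component estimates $\theta$ at negligible cost, and a second chooses the welfare level. The first steers the second with a force proportional to $\sigma(\theta)$. Where this force is weak, the population is nearly homogeneous and (H) can be used instead.

**Case 3.** *If $w$ satisfies (O), there is a blueprint with error at most $4\varepsilon$.*

Each welfare level becomes attractive when the population is selfish enough, and is vetoed when it is slightly more selfish. The vetoes make $V$ nonconcave.

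Since $\varepsilon$ is arbitrary, Lemma V.2 turns Cases 1, 2, and 3 into sufficiency in (c), (b), and (a), respectively. ∎

## VI. CONCLUSIONS

We have characterized, up to uniform approximation, the continuous ways in which equilibrium welfare can depend on the distribution of altruism in general, concave, and potential matrix games. Any guarantee beyond (O), (H), and (P) for such profiles needs a further assumption, such as a bound on the payoffs or on the number of strategies. We have not determined how many strategies a given accuracy requires. The corresponding characterization for games with convex welfare also remains open.

## APPENDIX

*Proof of Lemma V.1:* For (i), if $u$ maximizes $W$, the constant state $x\equiv u$ satisfies (2) with $\theta=0$.

For (ii), put $k=v^\top Ku=-u^\top Kv$. Concavity and (2) give
$$W(v)-W(u)\le\nabla W(u)\cdot(v-u)\le-sk,$$
$$W(u)-W(v)\le\nabla W(v)\cdot(u-v)\le tk.$$
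Thus $sk\le W(u)-W(v)\le tk$. Since $s<t$, we have $k\ge0$, and the claim follows.

For (iii), let $x$ and $x'$ maximize $P_\theta$ and $P_{s\theta}$, with utilization levels $u$ and $u'$. Put $k=\int\theta\,d\cdot(x-x')$. Optimality gives $sk\le W(u')-W(u)\le k$, and again $k\ge0$. ∎

*Proof of Lemma V.2:* Define
$$\Psi(z',z)=\varphi(z')-\int_0^1\varphi(z)\,dq+\Phi(z',z),$$
where the middle term is a constant function. Then $\Psi$ is affine in each argument and $\int\Psi(z,z)=0$. The gap
$$g(\theta,z)=\max_{z'\in Z}\Big\{\nabla V(z)\cdot(z'-z)+\langle\theta,\Psi(z',z)-\Psi(z,z)\rangle\Big\}$$
is continuous and nonnegative, and it vanishes exactly at solutions. By compactness of $\mathcal T\times Z$, there is $\delta\in(0,\varepsilon/4]$ such that
$$g(\theta,z)\le\delta\ \Longrightarrow\ |V(z)-w(\theta)|\le\tfrac32\varepsilon.\tag{6}$$

*The game.* Let $z_1,\dots,z_J$ be the vertices of $Z$. Put
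$$\psi_{ij}=\Psi(z_i,z_j),\qquad m_{ij}=\int\psi_{ij},\qquad B=\max_{i,j}\|\psi_{ij}\|_\infty.$$
Applying $\int\Psi(z,z)=0$ at vertices and their midpoints gives $m_{ij}=-m_{ji}$.

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_L$ of length $1/L$. A superscript $k$ denotes the average of a function over $I_k$. The $n=LJ$ strategies are the pairs $(k,i)$, and we call $k$ the *rung*. Set
$$K_{(k,i),(l,j)}=2B(k-l)+\psi_{ij}^k-\psi_{ji}^l-m_{ij}.$$
This matrix is skew-symmetric. If $\Phi=0$, its entries equal $d_{ki}-d_{lj}$ with $d_{ki}=2Bk+\varphi(z_i)^k$, so the game is a potential game.

For $u\in\Delta$, define the following linear functions of $u$:
$$y_i=\sum_ku_{ki},\qquad z=\sum_iy_iz_i,\qquad\bar u_{ki}=\frac{y_i}{L},\qquad r=u-\bar u.$$
Set
$$W(u)=V(z)-M\|r\|_2^2-\eta\|u\|_2^2,$$
which is strictly concave if $V$ is affine.

Choose $L$ and $\eta>0$ so that $6B/L+2\eta\le\delta/2$. This fixes $n$ and $\kappa$, the largest absolute entry of $K$. Then choose $M>9\kappa^2n/(2\delta)$.

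*Sorting.* Let $x$ be an equilibrium for $\theta$, with associated $u,y,z,\bar u,r$. Put $\omega=K\bar u$. Since $m_{ij}+m_{ji}=0$,
$$\omega_{ki}=2B\Big(k-\frac{L+1}2\Big)+\Psi(z_i,z)^k.\tag{7}$$
The last term has absolute value at most $B$. So every entry of $\omega$ on a higher rung is at least every entry on a lower rung.

The oscillations of $\theta$ on the intervals $I_k$ sum to at most one. Consequently,
$$|\langle\theta,h\rangle|\le\|h\|_\infty/L\quad\text{whenever }\int_{I_k}h=0\text{ for all }k.\tag{8}$$

Write $U(\tilde x)=\int\theta\,\omega\cdot\tilde x$ for any state $\tilde x$. For a probability vector $y'$, let $x^{y'}$ be the state in which agents in $I_k$ play $(k,i)$ with probability $y'_i$.

Reassigning mass $\|r\|_1/2$ turns $x$ into a state with utilization level $\bar u$, and changes $U$ by at most $\kappa\|r\|_1$. Among states with utilization level $\bar u$, the rearrangement inequality shows that $U$ is maximized by matching agents in order of $\theta$ to strategies in order of $\omega$. Each rung has mass $1/L$ under $\bar u$, so there is a maximizer $x^*$ in which agents in $I_k$ use only rung $k$.

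The function $\omega\cdot(x^*-x^y)$ has integral zero on each $I_k$. By (7), it is bounded by $2B$. Hence (8) gives
$$U(x)\le U(x^y)+2B/L+\kappa\|r\|_1.\tag{9}$$

Now take any $z'=\sum_iy_i'z_i\in Z$, and put $h=\Psi(z',z)-\Psi(z,z)$. By (7), $\omega\cdot(x^{y'}-x^y)$ equals $h^k$ on $I_k$. Since $|h^k-h|\le4B$, (8) gives
$$U(x^{y'})-U(x^y)\ge\langle\theta,h\rangle-4B/L.\tag{10}$$
Combining (9) and (10) with $\|Ku-\omega\|_\infty\le\kappa\|r\|_1$, we obtain
$$\int\theta\,(Ku)\cdot(x^{y'}-x)\ge\langle\theta,h\rangle-6B/L-3\kappa\|r\|_1.\tag{11}$$

*The equilibrium condition.* The utilization level $u'$ of $x^{y'}$ is associated with the point $z'$ and has residual zero. Therefore
$$\nabla W(u)\cdot(u'-u)\ge\nabla V(z)\cdot(z'-z)+2M\|r\|_2^2-2\eta.\tag{12}$$
By (2), the left sides of (11) and (12) have nonpositive sum. Maximizing over $z'$ gives
$$g(\theta,z)+2M\|r\|_2^2\le\delta/2+3\kappa\|r\|_1.$$
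Moreover,
$$3\kappa\|r\|_1\le3\kappa\sqrt n\,\|r\|_2\le M\|r\|_2^2+\frac{9\kappa^2n}{4M}.$$
Thus $g(\theta,z)+M\|r\|_2^2\le\delta$. It follows that (6) applies, and that $|W(u)-V(z)|\le\delta+\eta\le\varepsilon/2$. ∎

### Proof of Cases 1–3 for Theorem III.1

Throughout, fix $\delta\in(0,1)$ such that $|w(\theta)-w(\theta')|\le\varepsilon$ whenever $\|\theta-\theta'\|\le\delta$. Other notation is local to each case.

*Proof of Case 1:* Extend $w$ to all nonnegative, nondecreasing $\xi\in L^2$ by
$$\tilde w(\xi)=\min_{s\in[0,1]}w\big(\min\{s\xi,1\}\big).$$
By (P), $\tilde w=w$ on $\mathcal T$. The function $r\mapsto\tilde w(r\xi)$ is nonincreasing. Truncation and multiplication by $s$ do not increase distances, so $|\tilde w(\xi)-\tilde w(\xi')|\le\varepsilon$ whenever $\|\xi-\xi'\|\le\delta$.

By compactness, there is a finite set $E$ of unit vectors, each a positive multiple of a population, such that
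$$\max_{e\in E}\langle\theta,e\rangle\ge\|\theta\|-\delta^2/16\qquad\text{for all }\theta\in\mathcal T.$$
Take an integer $N\ge2/\delta$. For $e\in E$ and $0\le l\le N$, define
$$v_{e,l}=\tilde w(le/N)-\frac{\varepsilon l}{N},\qquad\lambda_{e,l}=\sum_{i=1}^l\frac Ni\,(v_{e,i-1}-v_{e,i}).$$
The values $v_{e,l}$ decrease strictly in $l$. Let $C=\max|v_{e,l}|+\max\lambda_{e,l}$ and $R=32C/\delta^2$.

Let $Z$ be the simplex with vertices $(e,l)$. Let $V$ and $\varphi$ be affine, with vertex values $v_{e,l}$ and $(R+\lambda_{e,l})e$, and let $\Phi=0$. A solution at $\theta$ uses only vertices that maximize
$$v_{e,l}+(R+\lambda_{e,l})\langle\theta,e\rangle.$$

Let $(e,l)$ be such a vertex, and put $r=\langle\theta,e\rangle\in[0,1]$. Comparison with the best-aligned element of $E$ gives
$$r\ge\|\theta\|-\delta^2/16-2C/R=\|\theta\|-\delta^2/8.$$
Hence $\|\theta-re\|^2=\|\theta\|^2-r^2\le\delta^2/4$.

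Passing from $(e,i-1)$ to $(e,i)$ changes the score by
$$(v_{e,i-1}-v_{e,i})(Nr/i-1).$$
Optimality of $l$ therefore gives $|r-l/N|\le1/N\le\delta/2$. Thus $\|\theta-le/N\|\le\delta$, and $|v_{e,l}-w(\theta)|\le2\varepsilon$. Averaging over the vertices used proves the claim. ∎

*Proof of Case 2:* Let $\Gamma\subset\mathcal T$ be a finite $\delta$-net. Define levels $h_l=w(0)-l\varepsilon$ for $0\le l\le N$, where $N\ge1$ and $h_N\le\min w$.

For $l\ge1$, let $t_l$ be the least constant $t\in[0,1]$ with $w(t)\le h_l$, and let $t_l=2$ if there is none. Continuity and (H) give $0<t_1\le t_l$ and, for $t\in[0,1]$,
$$t\ge t_l\Rightarrow w(t)\le h_l,\qquad t\le t_l\Rightarrow w(t)\ge h_l.\tag{13}$$

Let $Z$ consist of the pairs $z=(a,b)$ of probability vectors on $\Gamma$ and on $\{0,\dots,N\}$. Put $\hat w(a)=\sum_\gamma a_\gamma w(\gamma)$ and $R=2/(t_1\delta^2\varepsilon)$. Define
$$V(z)=\sum_lb_lh_l-\varepsilon\sum_\gamma a_\gamma\|\gamma\|^2,\qquad\varphi(z)=2\varepsilon\sum_\gamma a_\gamma\gamma+\sum_lb_l\sum_{i=1}^l\frac{\varepsilon}{t_i},$$
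$$\Phi(z',z)=R\,\chi\sum_lb'_l\big(2h_l\hat w(a)-h_l^2\big).$$
This is a blueprint because $\int\chi=0$.

Let $(a,b)$ be a solution at $\theta$. The coefficient of $a'_\gamma$ in the score is $\varepsilon(\|\theta\|^2-\|\theta-\gamma\|^2)$. So $a$ uses only points of $\Gamma$ nearest to $\theta$, and $\hat w=\hat w(a)$ is within $\varepsilon$ of $w(\theta)$.

Write $\bar\theta=\int\theta$ and $\sigma=\sigma(\theta)$. The coefficient of $b'_l$ minus that of $b'_{l-1}$ is $\varepsilon D_l$, where
$$D_l=\bar\theta/t_l-1+R\sigma\,(h_{l-1}+h_l-2\hat w).$$
By (4), $\|\theta-\bar\theta\|^2\le\|\theta-\theta(\tfrac12)\|^2\le\sigma$. Consequently,
$$|w(\bar\theta)-w(\theta)|>\varepsilon\ \Longrightarrow\ R\sigma\varepsilon>2/t_1\ge1.\tag{14}$$

Let $b_l>0$. We claim that $|h_l-w(\theta)|\le2\varepsilon$.

Suppose first that $h_l<w(\theta)-2\varepsilon$. Then $l\ge1$ by (O), and $h_{l-1}+h_l-2\hat w<-\varepsilon$. Optimality gives $D_l\ge0$, so
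$$0\le R\sigma\varepsilon\le\bar\theta/t_l-1<1/t_1.$$
In particular, $\bar\theta\ge t_l$. By (13), $w(\bar\theta)\le h_l<w(\theta)-2\varepsilon$, which contradicts (14).

Suppose next that $h_l>w(\theta)+2\varepsilon$. Then $l<N$, and $h_l+h_{l+1}-2\hat w>\varepsilon$. Optimality gives $D_{l+1}\le0$, so
$$0\le R\sigma\varepsilon\le1-\bar\theta/t_{l+1}\le1.$$
In particular, $\bar\theta\le t_{l+1}$. By (13), $w(\bar\theta)\ge h_{l+1}>w(\theta)+\varepsilon$, which again contradicts (14).

This proves the claim. Since $\|\gamma\|\le1$, we conclude that $|V(z)-w(\theta)|\le3\varepsilon$. ∎

*Proof of Case 3:* Subtracting a constant, assume $w(0)=0$, so that $w\le0$. Choose $\rho>0$ with
$$17\rho\le\delta^2,\qquad4\rho(\varepsilon-\min w)\le\varepsilon.$$
Choose a finite set $\Gamma\subset\{\theta\in\mathcal T:\|\theta\|\ge\delta\}$ such that each population of norm at least $\delta$ is at distance less than $\rho\delta$ from some member of $\Gamma$. For $\gamma\in\Gamma$, put
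$$e_\gamma=\frac{\gamma}{\|\gamma\|},\qquad a_\gamma=(1-\rho)\|\gamma\|,\qquad b_\gamma=(1+\rho)\|\gamma\|,\qquad c_\gamma=\varepsilon-w(\gamma)>0.$$
Fix $R>\max_\gamma c_\gamma/(a_\gamma b_\gamma)$ and $\eta=\varepsilon/(2|\Gamma|^2)$.

Let $Z$ consist of the pairs $z=(y,\beta)$, where $y$ is a probability vector on $\Gamma\cup\{\varnothing\}$ and $\beta\in[0,1]^{\Gamma\times\Gamma}$. With all sums over $\Gamma$, define
$$V(z)=-\sum_\gamma c_\gamma y_\gamma-\sum_{\gamma,\nu}b_\gamma\beta_{\gamma\nu}(\eta+Ry_\gamma),$$
$$\varphi(z)=\sum_\gamma\frac{c_\gamma}{a_\gamma}y_\gamma e_\gamma+\eta\sum_{\gamma,\nu}\beta_{\gamma\nu}e_\nu,\qquad\Phi(z',z)=R\sum_{\gamma,\nu}(\beta'_{\gamma\nu}y_\gamma-y'_\gamma\beta_{\gamma\nu})e_\nu.$$
This is a blueprint because $\Phi(z,z)=0$.

Let $(y,\beta)$ be a solution at $\theta$. The coefficient of $\beta'_{\gamma\nu}$ in the score is $(\eta+Ry_\gamma)(\langle\theta,e_\nu\rangle-b_\gamma)$. Hence
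$$\langle\theta,e_\nu\rangle>b_\gamma\Rightarrow\beta_{\gamma\nu}=1,\qquad\langle\theta,e_\nu\rangle<b_\gamma\Rightarrow\beta_{\gamma\nu}=0.\tag{15}$$
The coefficient of $y'_\varnothing$ is zero, and that of $y'_\gamma$ is
$$s_\gamma=c_\gamma\Big(\frac{\langle\theta,e_\gamma\rangle}{a_\gamma}-1\Big)-R\sum_\nu\beta_{\gamma\nu}\big(b_\gamma+\langle\theta,e_\nu\rangle\big).$$

If $\|\theta\|\ge\delta$, choose $\mu\in\Gamma$ with $\|\theta-\mu\|<\rho\delta\le\rho\|\mu\|$. Then $\langle\theta,e_\mu\rangle>a_\mu$, and $\langle\theta,e_\nu\rangle\le\|\theta\|<b_\mu$ for all $\nu$. By (15), $s_\mu>0$, so $y_\varnothing=0$. Thus $y_\varnothing>0$ implies $\|\theta\|<\delta$, and hence $|w(\theta)|\le\varepsilon$.

Now let $y_\gamma>0$. Then $s_\gamma\ge0$, so $\langle\theta,e_\gamma\rangle\ge a_\gamma$. No $\beta_{\gamma\nu}$ equals one, since this would give $s_\gamma\le c_\gamma/a_\gamma-Rb_\gamma<0$. By (15), $\langle\theta,e_\nu\rangle\le b_\gamma$ for every $\nu$.

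It follows that $\|\theta\|\le\|\gamma\|+3\rho$. This is immediate if $\|\theta\|<\delta$. Otherwise, with $\mu$ as above,
$$\|\theta\|\le\|\mu\|+\rho\le\langle\theta,e_\mu\rangle+2\rho\le b_\gamma+2\rho\le\|\gamma\|+3\rho.$$
Therefore
$$\|\theta-\gamma\|^2\le(\|\gamma\|+3\rho)^2-2(1-\rho)\|\gamma\|^2+\|\gamma\|^2\le17\rho\le\delta^2,$$
and $|w(\gamma)-w(\theta)|\le\varepsilon$. The inequality $s_\gamma\ge0$ also gives
$$0\le Rb_\gamma\sum_\nu\beta_{\gamma\nu}\le c_\gamma\Big(\frac{b_\gamma}{a_\gamma}-1\Big)\le4\rho c_\gamma\le\varepsilon.$$

Finally, write
$$V(z)=y_\varnothing\cdot0+\sum_\gamma y_\gamma\Big(w(\gamma)-\varepsilon-Rb_\gamma\sum_\nu\beta_{\gamma\nu}\Big)-\eta\sum_{\gamma,\nu}b_\gamma\beta_{\gamma\nu}.$$
The first two terms form an average of numbers within $3\varepsilon$ of $w(\theta)$. The last term has absolute value at most $\varepsilon$. ∎

### Proofs of Corollary III.2 and Proposition IV.1

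*Proof of Corollary III.2:* In each excluded case, Lemma V.1 shows that the change is not harmful. Otherwise, it suffices to find a continuous $w$ with the relevant properties and $w(\theta')<w(\theta)$. We then apply Theorem III.1 with accuracy less than half this difference.

For (a), take $w(\xi)=\min\{\|\xi-\theta'\|,\|\theta'\|\}$, which satisfies (O).

For (c), take $w(\xi)=\min_{s\in[0,1]}\|s\xi-\theta'\|$, which satisfies (P).

For (b), suppose first that $\theta'$ is not constant, and let $\rho>0$ be its distance from the constants. Then $w(\xi)=\min\{\|\xi-\theta'\|,\rho\}$ satisfies (O) and (H). If $\theta'$ is constant and the pair is not excluded, then $\theta'\ne s\theta$ for all $s\in[0,1]$, and the function used for (c) applies.

In every case, $w(\theta')=0<w(\theta)$. ∎

*Proof of Proposition IV.1:* For (i), regard $W$ as a function of the mass $u$ on strategy 1, and let $u^*$ be its maximizer on $[0,1]$. An agent's advantage from strategy 1 is $W'(u)+tK_{12}$. Relabeling if necessary, assume $K_{12}\ge0$.

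No equilibrium has $u<u^*$, since then every agent would strictly prefer strategy 1. Let $u$ and $u'$ be equilibrium masses for $\theta$ and $\theta'$. If $u'>u$, each agent's advantage is strictly smaller in the second equilibrium. Almost every agent who uses strategy 1 there must use only strategy 1 in the first, giving $u\ge u'$, a contradiction. Hence $u^*\le u'\le u$, and $W(u')\ge W(u)$.

For (ii), the equilibrium utilization level is unique, so it suffices to exhibit one equilibrium. Put $D=u_+-u_-$ and $\Sigma=u_++u_-$. Relative to strategy $0$, the payoffs of $+$ and $-$ to type $t$ are
$$t-2MD-2\Sigma\qquad\text{and}\qquad-t+2MD-2\Sigma.$$

If $M(t_2-t_1)\le t_1+t_2$, let a mass $t_2/(2(M+1))$ of the second half play $+$, and let everyone else play $0$. This is an equilibrium, with welfare $-t_2^2/(4(M+1))$.

Otherwise, take $D=(t_1+t_2)/(4M)$ and $\Sigma=(t_2-t_1)/4$, so that $u_\pm\in[0,\tfrac14]$. The two relative payoffs become $t-t_2$ and $t_1-t$. Assigning the mass on $+$ to type $t_2$, the mass on $-$ to type $t_1$, and the remainder to $0$ gives an equilibrium. Its welfare is
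$$-\frac{(t_1+t_2)^2}{16M}-\frac{(t_2-t_1)^2}{16}.$$
Both expressions agree with (5). ∎
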